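\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\title{Discrete Games in Endogenous Networks:\\ The Speed of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the $k$-player dynamic of Badev (2017), one of $n$ players revises her action and $k-1$ of her links each period. Its spectral gap is known for a constant potential, and is known to be weakly increasing in $k$ in general. For the payoffs of that model, with logit choice and uniform meetings, I show that the gap is \emph{strictly} increasing in $k$ for every $n\ge3$ and almost all parameters. I then classify the gap in a sparse scaling with finitely many player types, for almost all parameters and uniformly in $k$. Let $q$ be the payoff from a triangle. (a.) If $q\le0$ and an explicit mean-field potential has one local maximum, the gap has order $k/n^2$. (b.) If $q\le0$ and it has several, the gap is $e^{-n\Delta+o(n)}$, where $\Delta>0$ does not depend on $k$. (c.) If $q>0$, the gap is $\exp\{-(1+o(1))(\log n)^3/(6q^2)\}$. For unrestricted potentials and $n\ge4$, in contrast, every positive, strictly increasing profile of gaps occurs up to scale.
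\end{abstract}

\noindent\textbf{JEL Codes:} C73, D85.\\
\textit{Keywords:} Social Networks, Logit Dynamics, Spectral Gap, Multiplicity.

\section{Introduction}

A stationary distribution describes a community only if the community has had time to reach it. When people choose both their behavior and their friends, this may take long. Friends hold a behavior in place, and the shared behavior holds the friendship in place. The econometrician who simulates such a community meets the same obstacle.

Badev (2017) studies this setting through the $k$-player dynamic ($k$-PD), in which a player reconsiders her action together with $k-1$ of her links. All members of this family have the same stationary distribution. His Theorem 2 ranks their speeds: if the potential is constant, the spectral gap is $(k-1)/(n(n-1))$, so larger meetings are strictly faster. A constant potential means that every player is indifferent among all outcomes. The paper leaves the case with incentives open, and suggests large meetings as a remedy for slow convergence.

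The theorem has an ordinal part, the strict ranking, and a cardinal part, the size of the gap. I extend both to payoffs with peer effects, homophily, reciprocity and triangles, keeping logit choice and uniform meetings.

First, the strict ranking holds for every $n\ge3$ and almost all parameter values (Theorem \ref{thm:strict}). There is no restriction on the sign or the strength of the externalities.

Second, under bounds on the link incentives that allow a triangle penalty in sparse networks, the links can be eliminated from the problem. The gap is controlled by that of an explicit game in actions alone (Theorem \ref{thm:reduction}).

Third, for a sparse scaling with finitely many types, almost every parameter value falls in one of three regimes (Theorem \ref{thm:main}). In the first, the constant-potential formula is correct up to a constant factor. In the second, convergence takes exponential time. In the third, it takes quasi-polynomial time. I find the exact leading exponent in both slow regimes, and neither exponent depends on $k$. In this classification, large meetings give a proportional gain where convergence is already polynomial, and they do not restore polynomial convergence elsewhere.

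Some structure on payoffs is needed for cardinal conclusions of this kind. For unrestricted potentials and $n\ge4$, any strictly increasing pattern of relative speeds is possible (Proposition \ref{prop:any}).

\subsection*{Related literature}

The constant-potential comparison also appears in Badev (2021, Theorem 2). The closest result is Badev (2026, Theorem 5), stated for a model of teams: for general potentials and nested, state-independent meetings, larger meetings weakly increase the gap. I take that inequality as a starting point. Lee (2023) proves a speed-up of order $k$ for every distribution when the $k$ updated coordinates are drawn uniformly from all coordinates. In the $k$-PD they belong to one player, and Proposition \ref{prop:any} shows that the analogous statement fails.

Bhamidi, Bresler and Sly (2011) establish fast and slow regimes for dense exponential random graphs, and Mele (2017) develops the implications for network formation. These models have no actions. Single-link dynamics for sparser graphs with triangle constraints are analyzed by Jenssen, Perkins, Potukuchi and Simkin (2024) and Lintott, Perkins and Yap (2026). The role of cliques in the upper tail of the triangle count at bounded mean degree is due to Chakraborty, van der Hofstad and den Hollander (2021) and Ganguly, Hiesmayr and Nam (2022). My third regime is a dynamic counterpart of their results, and I borrow from the latter paper the idea of bounding triangles by excess edges.

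The reduced game is of the kind studied by Brock and Durlauf (2001). Fast and slow regimes for such mean-field models are familiar; see Levin, Luczak and Peres (2010), Yang (2021) and Jonasson (2026). I prove the version needed here with the Lyapunov method of Bakry, Barthe, Cattiaux and Guillin (2008) and the barrier method of Holley and Stroock (1988). Menz and Schlichting (2014) treat the analogous problem for diffusions. The reduction itself follows the two-scale approach of Grunewald, Otto, Villani and Westdickenberg (2009), and uses a bounding chain in the spirit of Huber (2004).

Section 2 sets out the model and the results, and Section 3 concludes. Proofs are collected in the appendix.

\section{A Model of Links and Actions}

\subsection{Players and preferences}

There are $n\ge3$ players. Player $i$ chooses an action $a_i\in\{0,1\}$ and directed links $g_{ij}\in\{0,1\}$, $j\ne i$. A state $S=(a,g)$ thus has $n^2$ binary coordinates. Payoffs are those of Badev (2017, equation (1)):
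\[
u_i=a_i\Big(v_i+h\sum_{j\ne i}a_j\Big)+\sum_{j\ne i}g_{ij}\big(w_{ij}+(m+\phi a_ia_j)g_{ji}\big)+q\sum_{j,l}g_{ij}g_{jl}g_{li},
\]
with $g_{ii}=0$. The terms $v_i$ and $w_{ij}$ carry individual characteristics, $h$ and $\phi$ are the aggregate and local peer effects, and $m$ rewards reciprocity. A negative $q$ represents rivalry for friends. The game has the potential
\begin{equation}\label{eq:pot}
\cP(S)=\sum_iv_ia_i+h\sum_{i<j}a_ia_j+\sum_{i\ne j}w_{ij}g_{ij}+\sum_{i<j}(m+\phi a_ia_j)g_{ij}g_{ji}+qT(g),
\end{equation}
where $T(g)$ is the number of directed $3$-cycles. I call $(g_{ij},g_{ji})$ a \emph{dyad}, and call it empty if both links are absent.

\subsection{The $k$-player dynamic}

Fix $2\le k\le n$. Each period a uniformly drawn player $i$ meets a uniformly drawn set $I$ of $k-1$ others. She chooses $(a_i,(g_{ij})_{j\in I})$ with probabilities proportional to $e^{u_i}$.\footnote{This is choice under Gumbel shocks, whose scale is absorbed into the parameters.} Equivalently, these coordinates are redrawn from $\pi\propto e^{\cP}$ given all the others. The fraction of her links under review is
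\[
\kappa=\frac{k-1}{n-1}.
\]

For a set $\Lambda$ of coordinates, let $E_\Lambda$ be conditional expectation under $\pi$ given the coordinates outside $\Lambda$. Put $V_\Lambda(f)=\|f-E_\Lambda f\|_{L^2(\pi)}^2$. Write $(i,I)$ for the coordinates revised in a meeting. The transition operator $P_k$ is the average of the orthogonal projections $E_{(i,I)}$, so its eigenvalues lie in $[0,1]$. The speed of convergence is measured by the gap between $1$ and the second eigenvalue:
\begin{equation}\label{eq:gap}
\gamma_k=1-\lambda_{k,[2]}=\min_{f\text{ nonconstant}}\frac{\cE_k(f)}{\Var_\pi f},
\qquad
\cE_k(f)=\frac{1}{n\binom{n-1}{k-1}}\sum_{i,I}V_{(i,I)}(f).
\end{equation}

\begin{lemma}\label{lem:weak}
For any potential, $0<\gamma_2\le\dots\le\gamma_n$ and $\gamma_k\le\kappa/n$.
\end{lemma}

The first assertion is the comparison of Badev (2026), in the present setting. The second says that the constant potential, for which $\gamma_k=\kappa/n$, is the fastest case.

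\subsection{The ordinal ranking}

\begin{theorem}\label{thm:strict}
\textsc{[Strict ranking]} Let $n\ge3$. In \eqref{eq:pot}, write $w_{ij}=\bar w_{ij}+\omega$, and fix arbitrary $(v_i)$, $(\bar w_{ij})$, $h$, $m$ and $q$. For each $\phi$ outside a finite set,
\[
\gamma_2<\gamma_3<\dots<\gamma_n
\]
for all but countably many $\omega\in\mathbb R$. In particular, the ranking is strict for Lebesgue almost all parameters.
\end{theorem}

The idea is that a tie makes the slowest eigenvalue insensitive to the baseline value $\omega$ of a link. If ties were common, that eigenvalue would be shared by the action dynamics on the empty and on the complete network. The local peer effect generically prevents this.\footnote{Exceptions exist. Take $\phi=m=q=0$ and $w_{ij}=0$. Then $P_k$ preserves the functions of $a$ and their orthogonal complement, and $\gamma_k$ is the smaller of $\kappa/n$ and the gap of the action dynamic. The latter does not depend on $k$, and tends to zero when $v_i=-h(n-1)/2$ and $h\to\infty$.}

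\subsection{The cardinal ranking}

\subsubsection{A reduced game in actions}

When $q=0$, summing $e^{\cP}$ over the links gives the following distribution of actions:
\begin{gather}
\mu^*(a)\propto\exp\Big(\sum_iv_ia_i+\sum_{i<j}J_{ij}a_ia_j\Big),\notag\\
J_{ij}=h+\log\frac{1+e^{w_{ij}}+e^{w_{ji}}+e^{w_{ij}+w_{ji}+m+\phi}}{1+e^{w_{ij}}+e^{w_{ji}}+e^{w_{ij}+w_{ji}+m}}.\label{eq:J}
\end{gather}
I use this definition for every $q$. Let $\gamma^*$ be the gap of the chain that redraws one uniformly chosen action from $\mu^*$ given the others. This is the logit dynamic of a game without links.

\begin{assumption}\label{as:bounds}
Let $p=\max_{i\ne j}e^{w_{ij}}$. The numbers $p$, $pe^m$, $|\phi|$ and $np\phi^2$ are at most $K$. In addition, either $q=0$, or $q<0$ and $np\le K$.
\end{assumption}

The assumption leaves $(v_i)$ and $h$ free. It covers the constant potential, as well as sparse networks with a local peer effect of order one and rivalry of any strength.

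\begin{theorem}\label{thm:reduction}
\textsc{[Reduction]} Under Assumption \ref{as:bounds}, there are positive $c,C,n_0$, depending only on $K$, such that for $n\ge n_0$ and $2\le k\le n$,
\[
c\,\kappa\,\gamma^*\ \le\ \gamma_k\ \le\ \min\{\kappa/n,\ C\gamma^*\}.
\]
\end{theorem}

The bounds have the same order whenever $k$ is proportional to $n$. They also have the same order for every $k$ whenever $\gamma^*$ is of order $1/n$.

\subsubsection{Sparse networks}

The students in the application of Badev (2017) name few friends, and about a third of their nominations are returned. The next scaling gives bounded mean degree and nonvanishing reciprocity when $q=0$.

\begin{assumption}\label{as:sparse}
There are $r$ types, and type $t$ has $n_t=\rho_tn+O(\sqrt n)$ players, where $\rho_t>0$. For $i$ of type $t$ and $j$ of type $u$,
\[
v_i=v^0_t,\qquad w_{ij}=w^0_{tu}-\log n,\qquad m=m_0+\log n,\qquad h=h_0/n .
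\]
The numbers $r,\rho_t,v^0_t,w^0_{tu},m_0,h_0,\phi,q$ do not depend on $n$.
\end{assumption}

Define the symmetric matrix
\[
B_{tu}=h_0+(e^\phi-1)\exp(w^0_{tu}+w^0_{ut}+m_0)
\]
and, on $\prod_t[0,\rho_t]$, the \emph{mean-field potential}
\[
\cF(x)=\sum_tv^0_tx_t+\tfrac12x^\top Bx-\sum_t\Big[x_t\log\frac{x_t}{\rho_t}+(\rho_t-x_t)\log\frac{\rho_t-x_t}{\rho_t}\Big].
\]
Here $x_t$ is the mass of type-$t$ players taking action $1$. The local maxima of $\cF$ are interior, and its critical points are the logit equilibria
\[
x_t/(\rho_t-x_t)=\exp\big(v^0_t+(Bx)_t\big).
\]
Call $\cF$ \emph{regular} if its Hessian is nonsingular at every critical point. By Sard's theorem this holds for almost every $v^0$, whatever the other parameters. Fix a global maximizer $x^\circ$, and define the \emph{barrier}
\[
\Delta=\sup_x\ \inf_{\zeta}\ \max_{y\in\zeta}\ [\cF(x)-\cF(y)],
\]
where $\zeta$ ranges over continuous paths from $x$ to $x^\circ$.

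\begin{theorem}\label{thm:main}
\textsc{[Speed of convergence]} Under Assumption \ref{as:sparse}, the following hold as $n\to\infty$, uniformly in $2\le k\le n$.
\begin{enumerate}
\item[(i)] If $q\le0$ and $\cF$ is regular with exactly one local maximum, then for some constant $c>0$,
\[
c\,\frac{k-1}{n(n-1)}\le\gamma_k\le\frac{k-1}{n(n-1)}.
\]
\item[(ii)] If $q\le0$ and $\cF$ is regular with more than one local maximum, then $\Delta>0$ and
\[
\log(1/\gamma_k)=n\Delta+o(n).
\]
\item[(iii)] If $q>0$ and $\phi\ne0$, then
\[
\log(1/\gamma_k)=(1+o(1))\frac{(\log n)^3}{6q^2}.
\]
\end{enumerate}
These cases cover almost all parameter values.
\end{theorem}

Part (i) does not require weak interactions, and it permits additional unstable equilibria. To illustrate the threshold, take one type and $q\le0$. If $B<4$, then $\cF''<0$ and (i) holds for every $v^0$. If $B>4$ and $v^0=-B/2$, then (ii) holds. The formula for $B$ shows that the local peer effect alone can move the population from one regime to the other.

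In part (iii) the stationary distribution favors dense networks, but sparse ones persist for a long time. A mutual clique of $s$ players costs about $\frac12s^2\log n$ in potential and earns about $\frac13qs^3$. The net cost peaks at $s=(\log n)/q$, where it equals $(\log n)^3/(6q^2)$. The proof shows that no route out of the sparse states is cheaper to leading order, even with $k=n$, and that there is no deeper trap.

\subsection{Discussion}

\subsubsection{Total variation and random meeting sizes}

The worst-case total variation mixing time lies between $(\gamma_k^{-1}-1)\log2$ and $\gamma_k^{-1}\log(4/\min_S\pi(S))$ (Levin and Peres, 2017, Chapter 12). Under Assumption \ref{as:sparse}, the last logarithm is $O(n^3)$. Hence the exponents in (ii) and (iii) are also those of the mixing time.

If $k$ is drawn independently each period from a fixed law, the Dirichlet form lies between $\cE_2$ and $\cE_n$. Randomizing the meeting size therefore leaves both exponents unchanged.

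\subsubsection{Unrestricted potentials}

Every function of the state is the potential of some game, namely the game in which it is everyone's payoff. In that generality, the strictly increasing profiles obey no further restriction on relative speeds.

\begin{proposition}\label{prop:any}
\textsc{[Attainable rankings]} Let $n\ge4$ and $0<\theta_2<\dots<\theta_n$. For every sufficiently small $\varepsilon>0$ there is a potential, not necessarily of the form \eqref{eq:pot}, with $\gamma_k=\varepsilon\theta_k$ for all $k$.
\end{proposition}

\section{Concluding remarks}

The strict ranking of the $k$-player dynamics survives the introduction of incentives at almost all parameter values. In the sparse scaling, whether convergence is polynomial is generically decided by the sign of $q$ and by the number of local maxima of an $r$-dimensional function. Neither requires simulating a network.

I have not determined the sharp constant in Theorem \ref{thm:main}(i), or the full behavior on the null set of parameters that the theorem excludes. State-dependent meetings and payoffs nonlinear in a player's own degree are also outside the analysis.

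\appendix
\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$ or $k$. I write $\asymp$ for equality up to such constants, and $S_{-i}$ for the strategies of the players other than $i$.

\begin{proof}[Proof of Lemma \ref{lem:weak}]
The chain is irreducible, so $\gamma_2>0$. For $\Lambda\subset\Lambda'$,
\begin{equation}\label{eq:pyth}
V_{\Lambda'}(f)-V_\Lambda(f)=\|E_\Lambda f-E_{\Lambda'}f\|^2\ge0 .
\end{equation}
Deleting a uniform element of a uniform $k$-set gives a uniform $(k-1)$-set. Hence $\cE_k\le\cE_{k+1}$. For the upper bound take $f=g_{12}$. A meeting revises this link with probability $\kappa/n$. In that case $V_{(i,I)}(f)\le\Var f$, and otherwise $V_{(i,I)}(f)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strict}]
\emph{Step 1: consequences of a tie.} Suppose $\gamma_k=\gamma_{k+1}$, and let $f$ be any minimizer in \eqref{eq:gap} for $k+1$. Then $\cE_k(f)=\cE_{k+1}(f)$. By \eqref{eq:pyth}, $E_{(i,I)}f=E_{(i,I')}f$ whenever $I\subset I'$ have sizes $k-1$ and $k$. Exchanging one element at a time shows that $E_{(i,I)}f$ is the same function for all $I$ of size $k-1$. This function depends on no coordinate of player $i$, so
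\begin{equation}\label{eq:tie}
E_{(i,I)}f=\E[f\mid S_{-i}].
\end{equation}
Thus $\cE_k(f)=\cE_n(f)$, which gives $\gamma_k=\dots=\gamma_n$.

Any tie therefore implies $\gamma_{n-1}=\gamma_n$. By Lemma \ref{lem:weak} for $k=n-1$, the second eigenvalue of $P_n$ then lies in $(1-1/n,1)$. By \eqref{eq:tie} for $k=n-1$, every corresponding eigenfunction satisfies $\E[f\mid S_{-i},g_{ij}]=\E[f\mid S_{-i}]$. Consequently
\begin{equation}\label{eq:cov0}
\Cov(f,g_{ij}\mid S_{-i})=0\qquad\text{for all }i\ne j.
\end{equation}

\emph{Step 2: varying $\omega$.} Fix $\phi$ and write $P(\omega)=P_n$. Conjugating by $\operatorname{diag}(\sqrt\pi)$ gives a symmetric matrix that is real analytic in $\omega\in\mathbb R$. By Rellich's theorem, the eigenvalues and an orthonormal eigenbasis of such a family can be chosen analytic on $\mathbb R$ (Kato, 1976, Section II.6). For an eigenvalue branch $\lambda(\omega)$ with eigenfunction $f$, differentiating the eigenvalue equation gives
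\[
\lambda'(\omega)\|f\|^2=\langle f,P'(\omega)f\rangle_\pi,
\qquad
P'(\omega)f=\frac1n\sum_{i\ne j}\Cov(f,g_{ij}\mid S_{-i}).
\]
By \eqref{eq:cov0}, at each tie some branch has its value in $(1-1/n,1)$ and derivative zero. Suppose ties occur for uncountably many $\omega$. Then one branch has this property uncountably often, so it is constant. Some $\lambda\in(1-1/n,1)$ is therefore an eigenvalue of $P(\omega)$ for all $\omega$, and hence of the two limit matrices $P(\pm\infty)$.

\emph{Step 3: the limits.} Let $G(b)$ be the logit chain on actions with potential $\sum_iv_ia_i+b\sum_{i<j}a_ia_j$. Under $P(-\infty)$ the revising player deletes all her links. The states with an empty network form a closed set, on which the chain is $G(h)$. This set is reached once every player has revised. If a $\lambda$-eigenfunction $f$ vanished on it, then
\[
\lambda^\tau\|f\|_\infty\le n(1-1/n)^\tau\|f\|_\infty\qquad\text{for all }\tau\ge1,
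\]
which is impossible. So $\lambda$ is an eigenvalue of $G(h)$. The same argument for $P(+\infty)$ and the complete network shows that $\lambda$ is an eigenvalue of $G(h+\phi)$.

The matrix $G(h)$ has finitely many eigenvalues in $(1-1/n,1)$. For each of them, $\det(\lambda-G(b))$ is a rational function of $e^b$. It is nonzero at $b=0$, where actions are independent and the eigenvalues are $1-j/n$, $0\le j\le n$. It thus has finitely many real zeros. So only finitely many $\phi$ admit uncountably many ties.
\end{proof}

\subsection*{Eliminating the links}

Let $g_{i\cdot}$ denote all the links chosen by $i$, and put
\[
\cA(f)=\sum_iV_{a_i}(f),\qquad \cR(f)=\sum_iV_{g_{i\cdot}}(f),\qquad \cL(f)=\sum_{i\ne j}V_{g_{ij}}(f).
\]
For $a\in[0,1]^n$, let $\nu_a(g)\propto e^{\cP(a,g)}$, with $\cP$ given by \eqref{eq:pot}. Let $\cR_a$ and $\cL_a$ be the corresponding forms for functions of $g$ under $\nu_a$.

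\begin{lemma}\label{lem:forms}
For the potential \eqref{eq:pot},
\[
n\cE_k\ge\cA,\qquad n\cE_k\ge\kappa\cR,\qquad n^2\cE_k\ge\cA+\cL,\qquad \cR_a\le\cL_a .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:pyth}, $V_{(i,I)}$ is at least $V_{a_i}$, and at least the average of $V_{g_{ij}}$ over $j\in I$. Thus $n\cE_k\ge\cA$ and $n(n-1)\cE_k\ge\cL$. This gives the first and third inequalities.

The potential is affine in $g_{i\cdot}$, so these links are independent given all other coordinates. Conditionally on those coordinates, expand $f$ in the orthonormal product basis. Its coefficients $\hat f_D$ are indexed by sets $D$ of links of $i$. Redrawing the links in $I$ has mean conditional variance $\sum_{D\cap I\ne\emptyset}\hat f_D^2$. Every nonempty $D$ meets a uniform $I$ with probability at least $\kappa$, which gives the second inequality. Every nonempty $D$ meets some singleton, which gives the fourth.
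\end{proof}

\begin{lemma}\label{lem:links}
Under Assumption \ref{as:bounds}, for $n\ge n_0(K)$ and all $a\in[0,1]^n$,
\[
\Var_{\nu_a}f\le C(K)\,\cR_a(f),\qquad \nu_a(\text{dyad $ij$ is nonempty})\le C(K)\,p .
\]
\end{lemma}

\begin{proof}
Since $q\le0$, the conditional odds of $g_{ij}=1$ are at most $p$ if $g_{ji}=0$, and at most $Ke^K$ in all cases. The conditional odds that a dyad is nonempty are thus at most $(2+Ke^K)p$. This proves the second claim.

For the first, $\cR_a$ is the Dirichlet form of the continuous-time chain in which each player redraws all her links at rate one. Couple the copies started from all networks by common clocks and common uniform variables. When $i$'s clock rings, draw independent uniforms $U_j$, and set $g_{ij}=1$ if $U_j$ is at most its conditional probability. Put $\bar p=Ke^K/(1+Ke^K)$. Define a process $\bar g$, started from the complete network, which uses the threshold $\bar p$ if $\bar g_{ji}=1$ and $p/(1+p)$ otherwise. By induction over the rings, every copy satisfies $g\le\bar g$ at all times.

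Call a triple of players \emph{clear} when its six links are absent in $\bar g$. Suppose that during a unit time interval each of its three clocks rings exactly once, and the six relevant uniforms exceed $\bar p$. Then the triple is clear at the end of the interval. These events are independent over disjoint intervals and have probability $\delta=e^{-3}(1-\bar p)^6$. Let $\ell=\lceil4\delta^{-1}\log n\rceil$. With probability at least $1-2/n$, every triple is clear at some time in $(0,\ell]$ and again at some time in $(\ell,2\ell]$. Assume that this happens.

If $q=0$, each dyad evolves autonomously. All copies agree on it once it has been empty in $\bar g$, so they coincide at time $2\ell$.

Suppose instead that $q<0$, so that $p\le K/n$. Let $\Gamma$ be the graph of dyads for which some uniform drawn during $[0,2\ell]$ is at most $p$. A dyad outside $\Gamma$ stays empty in $\bar g$ once it is empty. Hence all copies are supported on $\Gamma$ during $[\ell,2\ell]$.

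Given the clocks, the edges of $\Gamma$ are independent. Five specified edges on four players are all present with probability at most $p^5\E N^5$, where $N$ is the number of rings of those players and is Poisson with mean $8\ell$. So $\Gamma$ contains two triangles sharing an edge with probability $O(n^4p^5\ell^5)=O(\ell^5/n)$. Otherwise, the edges of $\Gamma$ split into edge-disjoint triangles and single edges lying in no triangle. An update of $g_{ij}$ depends only on $g_{ji}$ and on $\sum_lg_{jl}g_{li}$. Each piece therefore evolves autonomously during $[\ell,2\ell]$. Each is empty in $\bar g$ at some time in that interval, so again all copies coincide at time $2\ell$.

For large $n$ the coupling fails with probability at most $n^{-1/2}$. Let $\lambda$ be the gap of this chain, and start two copies at a maximum and a minimum of a corresponding eigenfunction. Comparing expectations at time $2\ell$ gives $e^{-2\ell\lambda}\le n^{-1/2}$. Thus $\lambda\ge(\log n)/(4\ell)\ge c$.
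\end{proof}

For a positive distribution $\sigma$ on a binary cube, let $z^j$ be $z$ with coordinate $j$ flipped, and define
\[
\cD_\sigma(F)=\sum_{z,j}\min\{\sigma(z),\sigma(z^j)\}\,(F(z)-F(z^j))^2 .
\]
Since $\frac12\min(\alpha,\beta)\le\alpha\beta/(\alpha+\beta)\le\min(\alpha,\beta)$,
\begin{equation}\label{eq:min}
\tfrac14\cD_\sigma(F)\le\sum_j\E_\sigma\Var_\sigma(F\mid z_{-j})\le\tfrac12\cD_\sigma(F).
\end{equation}
The same comparison holds for each $j$ separately.

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
\emph{Step 1: the marginal of actions.} Let $\mu$ be the marginal of $a$ under $\pi$, and let $\gamma^\mu$ be the gap of its single-action chain. Then $\mu(a)\propto\mu^*(a)\E^0_ae^{qT}$, where $\E^0_a$ refers to $\nu_a$ with $q$ set to zero. Under that law the dyads are independent. If $q<0$, each is nonempty with probability at most $C/n$. By Harris's inequality (decreasing events are positively correlated under a product measure), there is no triangle with probability at least $(1-C^3/n^3)^{n^3}\ge c$. So $c\le\E_a^0e^{qT}\le1$. It follows that $\mu\asymp\mu^*$, and by \eqref{eq:min} that $\gamma^\mu\asymp\gamma^*$.

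For a function $F$ of actions, $V_{(i,I)}(F)\le\E\Var(F\mid a_{-i})$. Hence $\gamma_k\le\gamma^\mu$. With Lemma \ref{lem:weak}, this proves the upper bound.

\emph{Step 2: changing one action.} Fix $a\in\{0,1\}^n$ and let $R_i=\sum_ja_jg_{ij}g_{ji}$. The ratio $\nu_{a^i}/\nu_a$ is a constant multiple of $e^{\pm\phi R_i}$. Put
\[
M_i(g)=\min\{\nu_a(g),\nu_{a^i}(g)\},\qquad o_i=\sum_gM_i(g),\qquad \chi_i=M_i/\nu_a .
\]
Flipping $g_{ij}$ affects only $R_i$ and $R_j$, each by at most $g_{ji}$. By Lemmas \ref{lem:forms} and \ref{lem:links},
\[
\Var_{\nu_b}(\phi R_i)\le Cnp\phi^2\le C\qquad\text{for every }b\in[0,1]^n .
\]
Let $\psi(\tau)=\log\sum_ge^{\cP(a,g)}$, with $a_i$ replaced by $\tau\in[0,1]$. Its second derivative is such a variance. Hence
\[
\sum_g\sqrt{\nu_a(g)\nu_{a^i}(g)}=\exp\big(\psi(\tfrac12)-\tfrac12\psi(0)-\tfrac12\psi(1)\big)\ge c .
\]
By Cauchy--Schwarz, the square of the left side is at most $2o_i$. So $o_i\ge c$.

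The map $y\mapsto\min(1,e^y)$ is $1$-Lipschitz. The same two lemmas therefore give, for real $\beta_1,\dots,\beta_n$,
\[
\Var_{\nu_a}\Big(\sum_i\beta_i\chi_i\Big)\le Cp\phi^2\sum_{i\ne j}(|\beta_i|+|\beta_j|)^2\le C\sum_i\beta_i^2 .
\]
Given $f(a,g)$, choose $\beta_i=\beta_i(a):=\Cov_{\nu_a}(f,\chi_i)$. Then $\sum_i\beta_i^2=\Cov_{\nu_a}(f,\sum_i\beta_i\chi_i)$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:bessel}
\sum_i\beta_i(a)^2\le C\Var_{\nu_a}f .
\end{equation}

\emph{Step 3: the lower bound.} Let $F(a)=\E[f\mid a]$. We have $\beta_i(a)=\sum_gM_i(g)f(a,g)-o_iF(a)$, and $M_i$ is the same for $a$ and $a^i$. Thus
\[
o_i\big(F(a)-F(a^i)\big)=\sum_gM_i(g)\big(f(a,g)-f(a^i,g)\big)-\beta_i(a)+\beta_i(a^i).
\]
Square this identity, apply Cauchy--Schwarz to the sum over $g$, multiply by $\min\{\mu(a),\mu(a^i)\}$, and sum over $a$ and $i$. Note that
\[
\min\{\mu(a),\mu(a^i)\}M_i(g)\le\min\{\pi(a,g),\pi(a^i,g)\}.
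\]
Using $o_i\ge c$, \eqref{eq:min} and \eqref{eq:bessel}, we obtain
\[
\cD_\mu(F)\le C\cA(f)+C\,\E\Var(f\mid a).
\]
Lemma \ref{lem:links} gives $\E\Var(f\mid a)\le C\cR(f)$. Also $n\gamma^\mu\le1$, as the test function $a_1$ shows. By \eqref{eq:min} and Lemma \ref{lem:forms},
\[
\Var_\pi f=\E\Var(f\mid a)+\Var_\mu F\le\frac{C}{n\gamma^\mu}\big(\cA(f)+\cR(f)\big)\le\frac{C}{\kappa\gamma^\mu}\,\cE_k(f).\qedhere
\]
\end{proof}

\subsection*{The three regimes}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts (i) and (ii)]
Assumption \ref{as:bounds} holds with a fixed $K$. By Theorem \ref{thm:reduction}, it suffices to show that $\gamma^*\ge c/n$ in case (i), and that $\log(1/\gamma^*)=n\Delta+o(n)$ in case (ii).

\emph{Step 1: passing to counts.} By \eqref{eq:J}, the coupling between types $t$ and $u$ is $J_{tu}=B_{tu}/n+O(n^{-2})$. In particular $\mu^*(a^i)\asymp\mu^*(a)$. Let $s_t$ count the type-$t$ players taking action $1$, let $\bar\mu$ be the law of $s$ under $\mu^*$, and put $x(s)_t=\rho_ts_t/n_t$. Consider the continuous-time chain that moves from $s$ to $s-e_t$ at rate $s_t$, and to $s+e_t$ at rate
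\[
b_t(s)=(n_t-s_t)\exp\Big(v^0_t+\sum_uJ_{tu}s_u\Big).
\]
It is reversible for $\bar\mu$. Denote its gap by $\bar\gamma$. Its Dirichlet form is
\[
\bar\cD(F)=\sum_{s,t}\bar\mu(s)\,s_t\,(F(s)-F(s-e_t))^2 .
\]
I claim that
\begin{equation}\label{eq:count}
c\min\{1,\bar\gamma\}\le n\gamma^*\le C\bar\gamma .
\end{equation}
For functions of the counts, $\bar\cD\asymp\cD_{\mu^*}$, which gives the upper bound.

For a general $F(a)$, let $\bar F(s)=\E[F\mid s]$. The difference $\bar F(s)-\bar F(s-e_t)$ is the average of $F(a)-F(a^i)$ over profiles $a$ with counts $s$ and type-$t$ players $i$ with $a_i=1$. Jensen's inequality gives $\bar\cD(\bar F)\le C\cD_{\mu^*}(F)$.

Given $s$, the law of $a$ is a product of uniform laws on slices of cubes. On a slice of $\{0,1\}^N$, the Bernoulli--Laplace inequality (Diaconis and Shahshahani, 1987) states that
\[
\Var F\le\frac1{2N}\sum_{i<j}\E\big(F(a^{(ij)})-F(a)\big)^2,
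\]
where $a^{(ij)}$ exchanges two coordinates. A nontrivial exchange consists of two flips, and a flip changes $\mu^*$ by a bounded factor. Tensorizing over types gives $\E\Var(F\mid s)\le C\cD_{\mu^*}(F)$. Hence $\Var F\le C(1+1/\bar\gamma)\cD_{\mu^*}(F)$, which proves \eqref{eq:count}.

\emph{Step 2: case (i), away from the critical points.} Expand the squares in $\bar\cD(F)$. Bound each cross term using reversibility and
\[
2\sqrt{\bar\mu(s)\bar\mu(s')}\,F(s)F(s')\le\bar\mu(s)F(s)^2+\bar\mu(s')F(s')^2 .
\]
This gives $\bar\cD(F)\ge\bar\mu(UF^2)$, where
\[
U(s)=\sum_t\Big[b_t(s)+s_t-\sqrt{b_t(s)(s_t+1)}-\sqrt{s_t\,b_t(s-e_t)}\Big].
\]
Since $b_t(s-e_t)=b_t(s)+O(1)$ and $b_t=O(n)$,
\[
U(s)\ge\tfrac12\sum_t\big(\sqrt{b_t(s)}-\sqrt{s_t+1}\big)^2-C\ge\frac cn\sum_t(b_t(s)-s_t)^2-C .
\]
Moreover, $b_t(s)-s_t=n\Psi_t(x(s))+O(\sqrt n)$, where
\[
\Psi_t(x)=(\rho_t-x_t)e^{v^0_t+(Bx)_t}-x_t .
\]
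The map $\Psi$ has no zero on the boundary, and in the interior $\Psi_t=x_t(e^{\partial_t\cF}-1)$. Its zero set is thus the set $Z$ of critical points of $\cF$. By regularity its Jacobian is nonsingular there. So $Z$ is finite and, by compactness, $|\Psi(x)|\ge c\operatorname{dist}(x,Z)$. Therefore $U(s)\ge cn\operatorname{dist}(x(s),Z)^2-C$.

Choose a constant $R\ge1$ such that $U\ge1$ outside the boxes
\[
Q_z=\{s:|x(s)-z|_\infty\le R/\sqrt n\},\qquad z\in Z .
\]
For some constant $C_0$,
\begin{equation}\label{eq:lyap}
\bar\mu(F^2)\le\bar\cD(F)+C_0\sum_{z\in Z}\bar\mu(F^2\mathbf 1_{Q_z}).
\end{equation}

\emph{Step 3: case (i), near the critical points.} Uniformly for $x(s)$ in a fixed small neighborhood of $Z$, all jump rates are of order $n$ and
\begin{equation}\label{eq:incr}
\log\bar\mu(s+e_t)-\log\bar\mu(s)=\partial_t\cF(x(s))+O(n^{-1/2}).
\end{equation}
In particular, $\bar\mu$ varies by a bounded factor on each region of the form $|x(s)-z|=O(n^{-1/2})$.

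Subtract a constant from $F$ so that its unweighted mean on $Q_{x^\circ}$ is zero. This box has sides $O(\sqrt n)$. The Poincar\'e inequality for a lattice box bounds the sum of $F^2$ over it by $Cn$ times the sum of squared differences across its edges. Hence
\begin{equation}\label{eq:well}
\bar\mu(F^2\mathbf 1_{Q_{x^\circ}})\le C\bar\cD(F).
\end{equation}

Any other $z\in Z$ is not a local maximum. Its Hessian $H$ is nonsingular, so $\xi^\top H\xi>0$ for some integer vector $\xi$. For a constant $R'\ge1$ let $\ell=\lfloor R'\sqrt n\rfloor$. By \eqref{eq:incr}, for $s\in Q_z$ and $0\le j<\ell$,
\[
\log\bar\mu(s+(j+1)\xi)-\log\bar\mu(s+j\xi)=\frac jn\,\xi^\top H\xi+O(n^{-1/2}).
\]
The implied constant does not depend on $R'$ once $n$ is large in terms of $R'$. The sum over $j$ is at least $\frac12R'^2\xi^\top H\xi-CR'$. Given $\eta>0$, we can thus fix $R'$ so that $\bar\mu(s)\le\eta\,\bar\mu(s+\ell\xi)$ on $Q_z$ for large $n$.

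Join each $s\in Q_z$ to $s+\ell\xi$ by a translate of one shortest lattice path. These paths have length $O(\sqrt n)$, and each edge lies on $O(\sqrt n)$ of them. Use $F(s)^2\le2F(s+\ell\xi)^2+2(F(s)-F(s+\ell\xi))^2$ and apply Cauchy--Schwarz along the path. Since the rates are of order $n$,
\begin{equation}\label{eq:saddle}
\bar\mu(F^2\mathbf 1_{Q_z})\le2\eta\,\bar\mu(F^2)+C_\eta\bar\cD(F).
\end{equation}
Take $\eta=1/(4C_0|Z|)$, and insert \eqref{eq:well} and \eqref{eq:saddle} in \eqref{eq:lyap}. We obtain $\Var_{\bar\mu}F\le\bar\mu(F^2)\le C\bar\cD(F)$. By \eqref{eq:count}, this proves (i).

\emph{Step 4: case (ii).} There is a strict local maximum other than $x^\circ$. Every path from it to $x^\circ$ crosses a small sphere on which $\cF$ is uniformly smaller. So $\Delta>0$. By Stirling's formula, uniformly in $s$,
\begin{equation}\label{eq:stirling}
\log\bar\mu(s)=n\big(\cF(x(s))-\cF(x^\circ)\big)+o(n).
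\end{equation}
There are polynomially many count vectors, and all rates are $O(n)$. Choose $s^\circ$ with $x(s^\circ)$ closest to $x^\circ$.

Every continuous path can be followed within distance $O(1/n)$ by a rescaled lattice path. By uniform continuity of $\cF$, each $s$ is therefore joined to $s^\circ$ by a self-avoiding lattice path on which $\bar\mu\ge\bar\mu(s)e^{-n\Delta-o(n)}$. Cauchy--Schwarz along these paths gives
\[
\Var_{\bar\mu}F\le\bar\mu\big((F-F(s^\circ))^2\big)\le e^{n\Delta+o(n)}\bar\cD(F).
\]

Conversely, fix $0<\eta<\Delta/2$. Choose $y$ such that every path from $y$ to $x^\circ$ falls below $\cF(y)-\Delta+\eta$, and choose $s^y$ with $x(s^y)$ closest to $y$. Let $A$ be the lattice component of $s^y$ in
\[
\{s:\cF(x(s))>\cF(y)-\Delta+2\eta\}.
\]
By uniform continuity, $s^\circ\notin A$ for large $n$. So $\Var\mathbf 1_A\ge\bar\mu(s^y)\bar\mu(s^\circ)$. Every edge leaving $A$ ends at or below the stated level. By \eqref{eq:stirling},
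\[
\bar\gamma\le\bar\cD(\mathbf 1_A)/\Var\mathbf 1_A\le e^{-n(\Delta-2\eta)+o(n)}.
\]
Let $\eta\to0$ and apply \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part (iii)]
Write $L=\log n$ and $W=e^{\cP}$. Apart from the triangle term, an empty dyad contributes the factor $1$ to $W$. A nonempty dyad contributes a factor in $[1/(Kn),K/n]$, for some constant $K\ge1$. The lower bound on the gap uses canonical paths and the upper bound uses a bottleneck set (for both methods, see Levin and Peres, 2017).

\emph{Step 1: adding a player to a clique.} Suppose that in $S$ all links among a set $U$ of $u$ players and one further player $i$ are present. Sum $W(S')/W(S)$ over the states $S'$ that agree with $S$ except on the $2u$ links between $i$ and $U$. Let $\Omega_u$ be the largest possible value of this sum.

If $x$ of these dyads are emptied, at least $u(u-1)-(u-x)(u-x-1)$ cycles are lost. The function
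\[
x\mapsto xL-q\,[u(u-1)-(u-x)(u-x-1)]
\]
is convex, so its maximum on $[0,u]$ is at an endpoint. Hence
\[
\log\Omega_u\le u\log(4K^2)+\big(uL-qu(u-1)\big)_+ .
\]
For a second bound, note that each of the $2u$ links lies in $u-1$ cycles within $U\cup\{i\}$. Each of these cycles uses two such links. Therefore
\[
\Omega_u\le\big(1+K^2ne^{-q(u-1)/2}\big)^{2u},
\]
which is at most $e^{2K^2/n}$ when $u\ge1+6L/q$. Using the first bound for smaller $u$,
\begin{equation}\label{eq:omega}
\sum_{u<n}\log\Omega_u\le\frac{L^3}{6q^2}+O(L^2),\qquad \max_{u<n}\log\Omega_u=O(L^2).
\end{equation}

\emph{Step 2: the lower bound on $\gamma_k$.} Let $S^\circ$ be the complete network with all actions equal to $1$ if $\phi>0$, and to $0$ if $\phi<0$. Order the coordinates by listing the dyads $12,13,23,14,24,34,\dots$, with the two links of each dyad consecutive, and then the actions. I claim that whenever $S$ agrees with $S^\circ$ on the first $j$ coordinates,
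\begin{equation}\label{eq:cong}
\sum_{S'=S\text{ off the first }j}W(S')\le M\,W(S),\qquad \log M=\frac{L^3}{6q^2}+O(L^2).
\end{equation}

To see this, sum successively over the links between player $u+1$ and $\{1,\dots,u\}$, for $u=1,2,\dots$. Each sum is at most $\Omega_u$ times its term with all those links present. An incomplete last group costs at most $\max_u\Omega_u$, and a last single link costs at most $1+K^2n$.

If the first $j$ coordinates include $d$ actions, these remain to be summed on the complete network, where their coupling is $\phi+h_0/n$. Let $\bar v=\max_t|v_t^0|$ and let $n$ be large. For $\phi>0$, switching off $x$ of the $d$ actions removes at least $x(d-1)/2$ active pairs. The cost is at most $(1+e^{\bar v-\phi(d-1)/4})^d=O(1)$. For $\phi<0$, switching on $x$ of them creates at least $x(x-1)/2$ active pairs. The cost is at most $\sum_xn^xe^{\bar vx-|\phi|x(x-1)/4}=e^{O(L^2)}$. Together with \eqref{eq:omega}, this proves \eqref{eq:cong}.

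Now join each state to $S^\circ$ by correcting its coordinates in order. Consider a step that changes coordinate $j$. Apply \eqref{eq:cong} at its two endpoints, with $j-1$ and $j$ respectively. The starting states whose paths use this step have total probability at most $M$ times the smaller endpoint probability. By Cauchy--Schwarz, \eqref{eq:min} and Lemma \ref{lem:forms},
\[
\Var_\pi f\le\E(f-f(S^\circ))^2\le2n^2M\big(\cA(f)+\cL(f)\big)\le2n^4M\,\cE_k(f).
\]
Hence $\log(1/\gamma_k)\le L^3/(6q^2)+O(L^2)$.

\emph{Step 3: a bottleneck.} Let $T_*=L^3/(3q^3)$ and $A=\{T\le T_*\}$. Let $\pi^0$ be the stationary distribution with $q$ set to zero, so that $\pi\propto\pi^0e^{qT}$. Let $G$ be the undirected graph of nonempty dyads. Under $\pi^0$, given the actions, its edges are independent with probabilities at most $3K/n$. Thus $T$ has bounded mean under $\pi^0$, and $\pi^0(A)\ge1/2$ for large $n$. The complete network has $\pi^0$-probability at least $e^{-O(n^2L)}$ and has $n(n-1)(n-2)/3$ cycles. So $\pi(A)\le1/2$ for large $n$.

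Let $Y$ be the largest number of two-edge paths of $G$ starting at one vertex. After $i$ revises, every cycle $i\to j\to l\to i$ uses two links that were already present, namely $j\to l$ and $l\to i$. One revision therefore raises $T$ by at most $Y$, whatever $k$ is. Testing \eqref{eq:gap} with $\mathbf 1_A$ gives
\begin{equation}\label{eq:neck}
\gamma_k\le2\,\pi(T+Y>T_*\mid A)\le4e^{qT_*}\,\pi^0(T+Y>T_*).
\end{equation}

\emph{Step 4: the probability of the bottleneck.} Fix $\eta\in(0,1)$ and $\delta>0$. Put
\[
x=\lceil(1-\eta)L^2/(2q^2)\rceil,\qquad N=\lceil\delta L^3\rceil .
\]
Consider three events for $G$ under $\pi^0$.
\begin{enumerate}
\item[(a)] There are $N$ edge-disjoint triangles. By a first moment bound, the probability is at most $C^N/N!$. For every fixed $b$, this is eventually below $e^{-bL^3}$.
\item[(b)] Some ball of radius two has more than $N$ vertices. The size of a ball is dominated by the root and first two generations of a branching process with $\mathrm{Bin}(n,3K/n)$ offspring. That total has exponential moments of every order, each bounded in $n$. The probability is thus at most $nC_\beta e^{-\beta N}$ for every $\beta>0$. This too is eventually below $e^{-bL^3}$ for every fixed $b$.
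\item[(c)] Some set of $u\le4N$ vertices spans at least $u+x$ edges. The probability is at most
\[
\sum_{u=1}^{4N}\Big(\frac{en}u\Big)^u\Big(\frac{3eKu}{n}\Big)^{u+x}\le\exp\big(-xL+CN+o(L^3)\big),
\]
where $C$ does not depend on $\delta$.
\end{enumerate}
Suppose that none of them occurs. A two-edge path from a given vertex is determined by its oriented second edge, which lies in the ball of radius two. So $Y\le2(N+x)$.

Let $U$ be the vertex set of a maximal family of edge-disjoint triangles. Then $|U|<3N$, and $U$ spans at least $|U|$ edges. By maximality, a vertex outside $U$ that lies in a triangle has two neighbors in $U$. There are fewer than $x$ such vertices, since adding $x$ of them to $U$ would produce (c); here $x\le N$ for large $n$. All triangles therefore lie in a set of at most $4N$ vertices.

Fix an integer $D>2/\eta$. From the graph induced on this set, repeatedly delete a vertex of degree at most $D$. This destroys at most $2ND^2$ triangles. If the remaining graph has $y$ edges, it has at most $2y/D$ vertices. The absence of (c) gives $y\le x/(1-2/D)$. A graph with $y$ edges has at most $(2y)^{3/2}/6$ triangles, because the squares of its adjacency eigenvalues sum to $2y$ and their cubes sum to six times the number of triangles. Each triangle supports at most two directed cycles. Hence
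\[
T+Y\le\frac13\Big(\frac{2x}{1-2/D}\Big)^{3/2}+4ND^2+2(N+x).
\]
Since $1-\eta<1-2/D$, the right side is less than $T_*$ when $\delta$ is small and $n$ is large. So the event in \eqref{eq:neck} requires (a), (b) or (c), and
\[
\log\gamma_k\le\frac{L^3}{3q^2}-(1-\eta)\frac{L^3}{2q^2}+C\delta L^3+o(L^3).
\]
Let $\delta\to0$ and then $\eta\to0$. No bound in the proof depends on $k$.
\end{proof}

\subsection*{Unrestricted potentials}

\begin{proof}[Proof of Proposition \ref{prop:any}]
Here $n$ is fixed, and constants may depend on it. The construction has two wells joined by $n-1$ gates. Gate $d$ can be crossed only by revising at least $d$ links at once.

Write a state as $(y_1,y_2,z)$, where $y_1,y_2$ are the strategies of players $1$ and $2$, and $z$ collects the rest. Let $\mathbf 0$ and $\mathbf e$ be the strategies with no links and with action $0$ and $1$, respectively. For $1\le d\le n-1$, choose $z_d$ in which players $3$ and $4$ each have exactly $d$ links. Put $d(z_d)=d$, and $d(z)=1$ for all other $z$. Define
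\[
A_0=\{(\mathbf 0,\mathbf e,z):z\text{ arbitrary}\},\qquad
A_1=\{(y_1,\mathbf 0,z):y_1\text{ has at least }d(z)\text{ links}\},
\]
and the gates $G_d=(\mathbf 0,\mathbf 0,z_d)$. Each well is connected under single-coordinate changes; in $A_1$, first add all links of player $1$. No meeting joins the two wells, or two gates, since they differ in the strategies of two players.

Let $Z_0=|A_0|+|A_1|$ and $\tau=2n|A_0||A_1|/Z_0$. For $b\in(0,\infty)^{n-1}$, let $e^{\cP}$ equal $1$ on the wells, $\varepsilon\tau b_d$ at $G_d$, and $\varepsilon^2$ elsewhere. From $G_d$, the chain enters $A_0$ with probability $1/n+o(1)$, through player $2$. It enters $A_1$ with probability $1/n+o(1)$, through player $1$, if $d<k$, and with probability zero otherwise. I claim that as $\varepsilon\to0$,
\begin{equation}\label{eq:limit}
\gamma_k/\varepsilon\longrightarrow\sum_{d<k}b_d,
\end{equation}
uniformly for $b$ in compact sets.

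For the upper bound, take $f=1$ on $A_1$, $f=1/2$ at the gates with $d<k$, and $f=0$ elsewhere. Then
\[
\Var f\to\frac{|A_0||A_1|}{Z_0^2},\qquad
\frac{\cE_k(f)}\varepsilon\to\frac{\tau}{2nZ_0}\sum_{d<k}b_d=\frac{|A_0||A_1|}{Z_0^2}\sum_{d<k}b_d .
\]

For the lower bound, take any sequence with $\varepsilon\to0$ and $b$ converging in $(0,\infty)^{n-1}$. Choose second eigenfunctions $f_\varepsilon$ of sup norm one, and pass to a subsequence with limit $f$. Since $\gamma_k\to0$, $f$ is harmonic for the limiting transition matrix. In that limit the wells are closed irreducible classes. Every other state can reach a well: a gate leads to $A_0$, and from a state of weight $\varepsilon^2$ a meeting either leads to a gate or a well, or permits any change of the revised coordinates. So $f$ takes constant values $\alpha_0,\alpha_1$ on the wells, with $\max(|\alpha_0|,|\alpha_1|)=1$. As $f_\varepsilon$ has mean zero, $\alpha_0\ne\alpha_1$. Now
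\[
\Var f_\varepsilon\to(\alpha_0-\alpha_1)^2\,|A_0||A_1|/Z_0^2 .
\]
Keeping only the transitions between the gates with $d<k$ and the wells,
\[
\liminf\frac{\cE_k(f_\varepsilon)}\varepsilon\ge\sum_{d<k}\frac{\tau b_d}{nZ_0}\sum_{j=0}^1\big(f(G_d)-\alpha_j\big)^2\ge(\alpha_0-\alpha_1)^2\frac{\tau}{2nZ_0}\sum_{d<k}b_d .
\]
This proves \eqref{eq:limit}.

Finally, set $\gamma_1=\theta_1=0$ and $b^*_d=\theta_{d+1}-\theta_d$. Define $\Theta_\varepsilon(b)_d=(\gamma_{d+1}-\gamma_d)/\varepsilon$. On a small closed ball around $b^*$, the map $\Theta_\varepsilon$ is continuous and converges uniformly to the identity. For small $\varepsilon$, the map $b\mapsto b^*+b-\Theta_\varepsilon(b)$ sends the ball into itself. By Brouwer's theorem it has a fixed point. There $\Theta_\varepsilon(b)=b^*$, which means that $\gamma_k=\varepsilon\theta_k$ for every $k$.
\end{proof}

\section*{References}
\begingroup
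\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Badev, A. (2017). Discrete games in endogenous networks: Equilibria and policy. arXiv:1705.03137.

Badev, A. (2021). Nash equilibria on (un)stable networks. \emph{Econometrica} 89.

Badev, A. (2026). Team stability: Theory and evidence. arXiv:2611.19476.

Bakry, D., F. Barthe, P. Cattiaux and A. Guillin (2008). A simple proof of the Poincar\'e inequality for a large class of probability measures. \emph{Electronic Communications in Probability} 13.

Bhamidi, S., G. Bresler and A. Sly (2011). Mixing time of exponential random graphs. \emph{Annals of Applied Probability} 21.

Brock, W. and S. Durlauf (2001). Discrete choice with social interactions. \emph{Review of Economic Studies} 68.

Chakraborty, S., R. van der Hofstad and F. den Hollander (2021). Sparse random graphs with many triangles. arXiv:2112.06526.

Diaconis, P. and M. Shahshahani (1987). Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM Journal on Mathematical Analysis} 18.

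Ganguly, S., E. Hiesmayr and K. Nam (2022). Upper tail behavior of the number of triangles in random graphs with constant average degree. arXiv:2202.06916.

Grunewald, N., F. Otto, C. Villani and M. Westdickenberg (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. \emph{Annales de l'IHP Probabilit\'es et Statistiques} 45.

Holley, R. and D. Stroock (1988). Simulated annealing via Sobolev inequalities. \emph{Communications in Mathematical Physics} 115.

Huber, M. (2004). Perfect sampling using bounding chains. \emph{Annals of Applied Probability} 14.

Jenssen, M., W. Perkins, A. Potukuchi and M. Simkin (2024). Sampling and counting triangle-free graphs near the critical density. Preprint.

Jonasson, J. (2026). The mixing time of mean-field Gibbs--Ornstein--Uhlenbeck processes. arXiv:2610.08103.

Kato, T. (1976). \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer.

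Lee, H. (2023). Parallelising Glauber dynamics. arXiv:2307.07131.

Levin, D., M. Luczak and Y. Peres (2010). Glauber dynamics for the mean-field Ising model: Cut-off, critical power law, and metastability. \emph{Probability Theory and Related Fields} 146.

Levin, D. and Y. Peres (2017). \emph{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society.

Lintott, J., W. Perkins and C. Yap (2026). Local large deviations for triangles in sparse random graphs. arXiv:2609.21890.

Mele, A. (2017). A structural model of dense network formation. \emph{Econometrica} 85.

Menz, G. and A. Schlichting (2014). Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape. \emph{Annals of Probability} 42.

Yang, S. (2021). Cutoff and dynamical phase transition for the general multi-component Ising model. arXiv:2112.04976.

\endgroup
\end{document}
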